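# A short proof of the Jiang–Xu convergence theorem for projected stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Xu proved that projected stochastic approximation converges almost surely to the solution of a stochastic variational inequality. Their hypotheses include linear growth, an acute angle condition, Robbins–Monro stepsizes, and unbiased errors whose weighted conditional variances are almost surely summable. The usual proof rests on the Robbins–Siegmund theorem, and through it on localization and Doob's convergence theorem. We give a short proof that uses only conditional expectation and Fatou's lemma, and that does not need monotonicity. The same argument yields their theorem for Lipschitz, strongly monotone mappings, except for a boundary case of the stepsize rule in which that theorem is false. It also yields their theorem for smooth Lipschitz complementarity problems under a strengthened monotonicity condition. The iterations are taken in the form analyzed in their proofs.

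**Keywords:** Stochastic variational inequalities, stochastic approximation, projection method, Robbins–Siegmund theorem, Fatou's lemma.

## 1 Introduction

Let $\mathcal Y\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F(x)=\mathbb E[f(x,\xi)]$ be a mapping that can be observed only with noise. The stochastic variational inequality problem (SVIP) asks for a point $x^*\in\mathcal Y$ such that

$$F(x^*)^T(y-x^*)\ge0,\qquad\forall y\in\mathcal Y. \tag{1.1}$$

The choice $\mathcal Y=\mathbb R^n_+$ gives the stochastic nonlinear complementarity problem (SNCP)

$$x^*\ge0,\qquad F(x^*)\ge0,\qquad F(x^*)^Tx^*=0. \tag{1.2}$$

Jiang and Xu [6] studied stochastic approximation (SA) for both problems. Their basic method takes a step against a noisy value of $F$ and projects back onto $\mathcal Y$. We regard its almost sure convergence [6, Theorem 3.2] as their main theorem. We also treat the companion result for nonvanishing stepsizes [6, Theorem 3.1] and the result for SNCP [6, Theorem 5.1].

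The simplest proof of the main theorem known to us expands the squared distance to $x^*$ and invokes the theorem of Robbins and Siegmund [11]. This line of argument goes back at least to Gladyshev [5]. The expansion is routine, and the difficulty lies in the quoted theorem. Its standard proof, which can be followed in [8] and [13, Theorem 4.2.1], has five stages:

1. Discount the process.
2. Subtract the accumulated errors, which gives a supermartingale that may be negative.
3. Stop this supermartingale so that it is bounded below.
4. Apply Doob's convergence theorem, itself proved from the upcrossing inequality and Fatou's lemma.
5. Remove the stopping and undo the transformations.

We work instead with the *ratios* of successive values of one plus the squared distance. After one normalization, these ratios are positive and have conditional mean at most one. By Fatou's lemma, a product of such factors almost surely does not tend to infinity, even if the factors are selected as the iteration proceeds. But if the iterates escape, stall or oscillate, one such product does tend to infinity.

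The paper makes three contributions.

(a) We prove the main theorem in full by this argument (Lemma 3.1 and Theorem 3.2). No compensated or stopped process appears. No martingale convergence theorem, optional stopping theorem, maximal inequality or upcrossing inequality is invoked.

(b) For Lipschitz, strongly monotone $F$ we prove the companion result under a corrected stepsize rule (Theorem 3.1). Example 3.1 shows that the correction is necessary.

(c) For SNCP, with $F$ and its Jacobian Lipschitz and with the monotonicity condition (4.2), we prove convergence of the Fischer–Burmeister scheme (Theorem 4.1). The generalized Jacobian calculus and the state-dependent stepsize bound of [6] are not needed.

Several ingredients come from earlier work. The distance estimate and the closing contradiction in Section 3 are the standard ones, as in [6]. Measuring the drift of a Lyapunov function $V$ against $1+V$ occurs in Nevel'son and Has'minskii [10] and in Lazrieva, Sharia and Toronjadze [7]. Selecting the steps that lead from a low level to a high one is Doob's idea [1], and its multiplicative form is associated with Dubins [2]. Shafer and Vovk [12], following Ville, prove almost sure statements by making a gambler's capital unbounded on the exceptional paths. The statement of Lemma 3.1 is a normalized form of the Robbins–Siegmund theorem. Our contribution there is the direct proof, which we have not found in the literature.

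Neri, Pischke and Powell [9] avoid Doob's theorem in another way, through Ville's inequality, and obtain rates of convergence. Their version of the Robbins–Siegmund theorem assumes that the errors have summable expectations and that a regularity condition holds in mean. The theorem considered here assumes only almost sure summability.

Section 2 fixes notation. Section 3 treats the projection method and Section 4 treats SNCP. Section 5 concludes. Two elementary deterministic statements are proved in the appendix.

## 2 Definitions and preliminaries

Throughout, $F$ is Borel measurable and $\|\cdot\|$ is the Euclidean norm. Fix a symmetric positive definite matrix $D$, and put $\|z\|_D^2=z^TDz$ and $\kappa=\lambda_{\max}(D^{-1})$. Then

$$\|z\|^2\le\kappa\|z\|_D^2,\qquad \|D^{-1}z\|_D^2\le\kappa\|z\|^2. \tag{2.1}$$

Let $\Pi(z)$ be the point of $\mathcal Y$ nearest to $z$ in the norm $\|\cdot\|_D$. The following facts are standard [3], and the appendix recalls their proof.

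**Proposition 2.1** *Let $a>0$.*

*(a) For all $x,y,g,h\in\mathbb R^n$,*

$$\|\Pi(x-aD^{-1}g)-\Pi(y-aD^{-1}h)\|_D^2\le\|x-y\|_D^2-2a(g-h)^T(x-y)+\kappa a^2\|g-h\|^2.$$

*(b) A point $x\in\mathcal Y$ solves (1.1) if and only if $x=\Pi(x-aD^{-1}F(x))$.*

We fix a filtration $\{\mathcal F_k\}_{k\ge0}$ and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Relations between random variables hold almost surely. We take conditional expectations only of variables that are nonnegative or have finite conditional absolute mean, so no unconditional moments are required.

## 3 Stochastic Approximation Based on Projections

Starting from $x^0\in\mathcal Y$, the projection method computes

$$x^{k+1}=\Pi\big[x^k-a_kD^{-1}(F(x^k)+w^k)\big]. \tag{3.1}$$

Here $x^k$ and the stepsize $a_k>0$ are $\mathcal F_k$-measurable, and $w^k$ is the observation error. We write $s_k=\mathbb E_k\|w^k\|^2$. Scheme (3.1) is the one analyzed in the proofs of [6]; see Remark 3.2. We keep the labels of [6] for the hypotheses.

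**Assumption 3.1**

- *(a) $\sum_k a_k=\infty$ and $\sum_k a_k^2<\infty$.*
- *(b) $\mathbb E_kw^k=0$ for all $k$.*
- *(c) $\sum_k a_k^2s_k<\infty$ almost surely.*
- *(d) For some $L>0$, $\|F(x)-F(y)\|\le L\|x-y\|$ on $\mathcal Y$.*
- *(e) For some $\sigma>0$, $(F(x)-F(y))^T(x-y)\ge\sigma\|x-y\|^2$ on $\mathcal Y$.*

Let $x^*$ solve (1.1). The identity $x^*=\Pi(x^*-a_kD^{-1}h)$ holds both for $h=0$ and for $h=F(x^*)$. Put

$$W_k=1+\|x^k-x^*\|_D^2 .$$

For either choice of $h$, apply Proposition 2.1(a) with $g=F(x^k)+w^k$. Under Assumption 3.1(b) and (c), the terms linear in $w^k$ have conditional mean zero, so

$$\mathbb E_kW_{k+1}\le W_k-2a_k(F(x^k)-h)^T(x^k-x^*)+\kappa a_k^2\big(\|F(x^k)-h\|^2+s_k\big). \tag{3.2}$$

The next lemma is the only other probabilistic step.

**Lemma 3.1** *Let $W_k\ge1$, $b_k\ge0$ and $c_k\ge0$ be finite $\mathcal F_k$-measurable random variables such that*

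$$\mathbb E_kW_{k+1}\le(1+b_k-c_k)W_k,\qquad \sum_k b_k<\infty .$$

*Then, almost surely, $\sum_kc_k<\infty$ and $W_k$ has a finite limit.*

**Proof.** Since $1+z\le e^z$, the positive $\mathcal F_{j+1}$-measurable variable $X_j=e^{c_j-b_j}W_{j+1}/W_j$ satisfies $\mathbb E_jX_j\le1$. Let $J$ be any random set of indices with $\{j\in J\}\in\mathcal F_j$ for every $j$. Successive conditioning gives $\mathbb E\prod_{j\in J,\,j<k}X_j\le1$. By Fatou's lemma, these products have a finite lower limit almost surely. Since $\sum_j b_j<\infty$, it follows that

$$\liminf_{k\to\infty}P_k<\infty\quad\text{almost surely, where}\quad P_k=\prod_{j\in J,\ j<k}e^{c_j}\frac{W_{j+1}}{W_j}. \tag{3.3}$$

First let $J$ contain every index. Then $P_k=(W_k/W_0)\exp\sum_{j<k}c_j$. As $W_k\ge1$ and $c_j\ge0$, (3.3) gives $\sum_jc_j<\infty$ and $\liminf_k W_k<\infty$.

Next fix rationals $1<u<v$, and let $J$ be the union of the following runs. Wait for an index $i$ with $W_i<u$. Select $i,i+1,\dots,l-1$, where $l\le\infty$ is the first later index with $W_l>v$. Then wait again, and repeat. Whether $j\in J$ depends only on $W_0,\dots,W_j$.

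The ratios telescope along each run. A completed run contributes a factor of at least $v/u$ to $P_k$. A run still in progress contributes at least $1/u$, because $W_k\ge1$. Hence

$$P_k\ge u^{-1}(v/u)^{N_k},$$

where $N_k$ is the number of runs completed by time $k$. On the event $\liminf W_k<u<v<\limsup W_k$ we have $N_k\to\infty$, so this event is null by (3.3). There are countably many pairs $(u,v)$, so $W_k$ converges almost surely to its finite lower limit. ■

We begin with the strongly monotone case.

**Theorem 3.1** *Let Assumption 3.1(b)–(e) hold. Put $\bar a=2\sigma/(\kappa L^2)$ and suppose that*

$$0<a_k\le\bar a,\qquad \sum_ka_k(\bar a-a_k)=\infty. \tag{3.4}$$

*Then (1.1) has a unique solution $x^*$, and the iterates (3.1) converge to it almost surely. In particular, this holds if $\inf_ka_k>0$ and $\sup_ka_k<\bar a$.*

**Proof.** Note that $2a\sigma-\kappa a^2L^2=\kappa L^2a(\bar a-a)$. By Proposition 2.1(a), the map $x\mapsto\Pi(x-aD^{-1}F(x))$ is therefore a contraction of $\mathcal Y$ in the $D$-norm when $0<a<\bar a$. By Proposition 2.1(b), its fixed point is the unique solution $x^*$.

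By (3.2) with $h=F(x^*)$, Lemma 3.1 applies with

$$b_k=\kappa a_k^2s_k,\qquad c_k=\kappa L^2a_k(\bar a-a_k)\,\|x^k-x^*\|^2/W_k .$$

Fix a sample path on which the hypotheses and the conclusions of the lemma hold. If $\lim W_k>1$, then $\|x^k-x^*\|^2/W_k$ is eventually bounded away from zero. Then (3.4) gives $\sum c_k=\infty$, a contradiction. Hence $W_k\to1$. ■

Theorem 3.1 of [6] is stated for $\inf_k a_k>0$ and $\sup_ka_k\le\bar a$. We do not prove it for the sequences of this kind that violate (3.4), because it is false for them.

**Example 3.1** Take $\mathcal Y=\mathbb R$, $D=1$ and $F(x)=x$, so that $\bar a=2$. With $a_k\equiv2$ and no noise, $x^k=(-1)^kx^0$.

More generally, let $a_k\le2$ be any deterministic sequence with $\inf a_k>0$ that violates (3.4). Then $\sum(2-a_k)<\infty$, so there is an $l$ with $a_k>1$ for all $k\ge l$. Let $x^0=0$, let $w^l=\pm1$ with equal probabilities, and let all other errors vanish. For $k>l$ we get $|x^k|=a_l\prod_{l<j<k}(a_j-1)$, which has a positive limit.

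In the main theorem, (d) and (e) give way to a growth condition and an acute angle condition.

- (d′) There are a solution $x^*$ of (1.1) and a constant $\lambda>0$ such that $\|F(x)\|\le\lambda(1+\|x-x^*\|)$ on $\mathcal Y$.
- (e′) Whenever $0<\varepsilon<\rho$,
$$\inf\{F(x)^T(x-x^*):\ x\in\mathcal Y,\ \varepsilon\le\|x-x^*\|\le\rho\}>0.$$

**Theorem 3.2** *Let Assumption 3.1(a)–(c) and conditions (d′) and (e′) hold. Then $x^*$ is the only solution of (1.1), and the iterates (3.1) converge to it almost surely.*

**Proof.** By (e′), $F(x)^T(x-x^*)>0$ for every $x\in\mathcal Y\setminus\{x^*\}$, so no such $x$ solves (1.1).

By (d′), (2.1) and the Cauchy–Schwarz inequality, $\|F(x^k)\|^2\le\lambda^2(1+\kappa)W_k$. By (3.2) with $h=0$, Lemma 3.1 therefore applies with

$$b_k=\kappa a_k^2\big(\lambda^2(1+\kappa)+s_k\big),\qquad c_k=2a_kF(x^k)^T(x^k-x^*)/W_k .$$

Fix a sample path on which the hypotheses and the conclusions of the lemma hold. If $\lim W_k>1$, then eventually $\varepsilon\le\|x^k-x^*\|\le\rho$ for some $0<\varepsilon<\rho$. By (e′), $c_k/a_k$ is then eventually bounded away from zero. This is impossible, since $\sum a_k=\infty$ and $\sum c_k<\infty$. Hence $W_k\to1$, that is, $x^k\to x^*$. ■

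This is [6, Theorem 3.2], without its additional hypothesis that $F$ be monotone at $x^*$.

**Remark 3.1** The standard proof takes Doob's convergence theorem for granted. If we do the same, the proof of Lemma 3.1 reduces to one observation: $(W_k/W_0)\exp\sum_{j<k}(c_j-b_j)$ is a positive supermartingale, and hence converges. Thus the saving does not depend on which results are treated as known.

The whole Robbins–Siegmund theorem also follows from the lemma. Given its inequality $\mathbb E_kV_{k+1}\le(1+\alpha_k)V_k+\beta_k-\gamma_k$, take $W_k=1+V_k$, $b_k=\alpha_k+\beta_k$ and $c_k=\gamma_k/W_k$.

**Remark 3.2** The factor $D^{-1}$ is missing from display (3.7) of [6], although both convergence proofs there use it. This makes no difference when $D=I$, but in general the factor is needed. Take

$$\mathcal Y=\mathbb R\times\{0\},\qquad F(x)=x+(0,1)^T,\qquad D=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

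Then $x^*=0$ and $\Pi(z)=(z_1+z_2/2,\,0)^T$. The noiseless iteration without $D^{-1}$ leaves the point $(-1/2,0)^T$ fixed.

## 4 Stochastic Approximation for Stochastic Nonlinear Complementarity Problems

Lemma 3.1 also shortens the analysis of SNCP. Let $\phi(u,v)=\sqrt{u^2+v^2}-u-v$ be the Fischer–Burmeister function, and let $\psi=\phi^2/2$. Define

$$\Psi(x)=\sum_{i=1}^n\psi(x_i,F_i(x)),\qquad \big(p_i(x),q_i(x)\big)=\nabla\psi(x_i,F_i(x)).$$

The derivative-free scheme moves along the direction $-q$ used by Geiger and Kanzow [4]:

$$x^{k+1}=x^k-a_k\big(q(x^k)+w^k\big). \tag{4.1}$$

The measurability conventions are those of Section 3. The sign of the drift in (4.1) is the one used in the proof of [6, Theorem 5.1]; display (5.18) there prints the opposite sign.

The next lemma is proved in the appendix. Parts (a) and (b) are known [4, 6].

**Lemma 4.1**

*(a) $\psi$ is differentiable and $\nabla\psi$ is Lipschitz on $\mathbb R^2$.*

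*(b) $p(x)^Tq(x)\ge0$ and $\|q(x)\|^2\le8\Psi(x)$. Each of the conditions $q(x)=0$ and $\Psi(x)=0$ holds exactly when $x$ solves (1.2).*

*(c) $x^TF(x)\le\sqrt{2\Psi(x)}\,(\|x\|+\|F(x)\|)$.*

**Theorem 4.1** *Let Assumption 3.1(a)–(c) hold for (4.1), and let $F$ and its Jacobian be Lipschitz on $\mathbb R^n$. Suppose that there are $t\in(1,2)$, $C>0$ and a continuous function $\sigma(\cdot)>0$ such that*

$$(F(y)-F(x))^T(y-x)\ge\min\big(\sigma(x)\|y-x\|^2,\ C\|y-x\|^t\big),\qquad\forall x,y\in\mathbb R^n. \tag{4.2}$$

*Then (1.2) has a unique solution, and the iterates (4.1) converge to it almost surely.*

**Proof.** Applying (4.2) at the origin gives $x^TF(x)\ge C\|x\|^t-\|F(0)\|\|x\|$ for large $\|x\|$. Since $F$ grows at most linearly and $t>1$, Lemma 4.1(c) shows that $\Psi(x)\to\infty$ as $\|x\|\to\infty$. Thus $\Psi$ has compact sublevel sets.

Write $x=x^k$, $a=a_k$, $p=p(x)$, $q=q(x)$ and $\Delta=x^{k+1}-x$. For a constant $K$ depending only on $F$,

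$$\Psi(x^{k+1})\le\Psi(x)+p^T\Delta+q^T\big(F(x^{k+1})-F(x)\big)+K\|\Delta\|^2,$$

$$\|\mathbb E_kF(x^{k+1})-F(x-aq)\|\le Ka^2s_k .$$

The first bound is Taylor's formula for $\psi$, combined with the Lipschitz continuity of $F$. The second is Taylor's formula for $F$ at $x-aq$, whose linear term has conditional mean zero.

Next, (4.2) with $y=x-aq$, together with $\min(a,a^{t-1})\ge\min(a,1)$, gives

$$q^T\big(F(x-aq)-F(x)\big)\le-\min(a,1)\,m(x),\qquad m(x)=\min\big(\sigma(x)\|q(x)\|^2,\ C\|q(x)\|^t\big).$$

Also $\mathbb E_k[p^T\Delta]=-ap^Tq\le0$ and $\mathbb E_k\|\Delta\|^2=a^2(\|q\|^2+s_k)$. Altogether,

$$\mathbb E_k\Psi(x^{k+1})\le\Psi(x)-\min(a,1)\,m(x)+Ka^2\big(\|q\|^2+(1+\|q\|)s_k\big).$$

Now put $W_k=1+\Psi(x^k)$. By Lemma 4.1(b), both $\|q\|^2$ and $1+\|q\|$ are at most $8W_k$. Hence Lemma 3.1 applies with

$$b_k=8Ka_k^2(1+s_k),\qquad c_k=\min(a_k,1)\,m(x^k)/W_k.$$

On almost every path, $\sum c_k<\infty$ and $\Psi(x^k)$ has a finite limit $\ell$. If $\ell>0$, the iterates eventually stay in the compact set $\{\ell/2\le\Psi\le2\ell\}$, on which the continuous function $m$ is positive. This forces $\sum c_k=\infty$, so $\ell=0$.

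The iterates are therefore bounded, and each of their cluster points solves (1.2). In particular, a solution exists. Any two solutions $x,y$ satisfy

$$(F(y)-F(x))^T(y-x)=-F(y)^Tx-F(x)^Ty\le0,$$

so they coincide by (4.2). The iterates thus converge to the unique solution. ■

**Remark 4.1** Theorem 5.1 of [6] assumes that $F$ is globally Lipschitz and twice continuously differentiable, with $(\|x\|+C_1)\|\nabla^2F_i(x)\|\le C_2$ for positive constants $C_1,C_2$. The Hessians are then bounded, so that result is contained in Theorem 4.1. Its further condition $a_k\le\sigma(x^k)/(2L)$ is not used here. Nor do we need $\nabla\Psi$ to be globally Lipschitz, which is the content of [6, Proposition 5.1].

## 5 Conclusions

Under the hypotheses of Theorem 3.2, convergence of the projection method follows from one expansion of a square and from Fatou's lemma applied to products of ratios. These products remain positive, so there is nothing to localize, even though the variances are summable only almost surely. The same lemma covers the strongly monotone case under the stepsize rule (3.4), and the Fischer–Burmeister scheme under the hypotheses of Theorem 4.1. We have not treated the gap function methods of [6, Section 4], and we claim no rates of convergence.

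## References

[1] J.L. Doob, *Stochastic Processes*, Wiley, New York, 1953.

[2] L.E. Dubins, Rises and upcrossings of nonnegative martingales, *Illinois Journal of Mathematics* 6 (1962) 226–241.

[3] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[4] C. Geiger and C. Kanzow, On the resolution of monotone complementarity problems, *Computational Optimization and Applications* 5 (1996) 155–173.

[5] E.G. Gladyshev, On stochastic approximation, *Theory of Probability and Its Applications* 10 (1965) 275–278.

[6] H. Jiang and H. Xu, Stochastic approximation approaches to the stochastic variational inequality problem, Working Paper 28/2007, Judge Business School, University of Cambridge. All numbering and corrections above refer to this version.

[7] N. Lazrieva, T. Sharia and T. Toronjadze, Semimartingale stochastic approximation procedures and recursive estimation, arXiv:0705.1794.

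[8] M. Neri and T. Powell, A quantitative Robbins–Siegmund theorem, arXiv:2410.15986.

[9] M. Neri, N. Pischke and T. Powell, An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation, arXiv:2504.12922.

[10] M.B. Nevel'son and R.Z. Has'minskii, *Stochastic Approximation and Recursive Estimation*, American Mathematical Society, Providence, 1976.

[11] H. Robbins and D. Siegmund, A convergence theorem for nonnegative almost supermartingales and some applications, in J.S. Rustagi (ed.), *Optimizing Methods in Statistics*, Academic Press, 1971, pp. 233–257.

[12] G. Shafer and V. Vovk, *Probability and Finance: It's Only a Game!*, Wiley, New York, 2001.

[13] S. Weissmann, Introduction to stochastic gradient methods, arXiv:2606.03953.

## 6 Appendix

**Proof of Proposition 2.1.** By first order optimality, $\bar z=\Pi(z)$ if and only if $\bar z\in\mathcal Y$ and

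$$(z-\bar z)^TD(y-\bar z)\le0,\qquad\forall y\in\mathcal Y.$$

Taking $z=x-aD^{-1}F(x)$ and $\bar z=x$ gives (b).

For (a), write this inequality for two points $z$ and $z'$, test each at the projection of the other, and add. This gives $\|\bar z-\bar z'\|_D^2\le(z-z')^TD(\bar z-\bar z')$. Hence $\|\bar z-\bar z'\|_D\le\|z-z'\|_D$ by the Cauchy–Schwarz inequality. Take $z=x-aD^{-1}g$ and $z'=y-aD^{-1}h$, expand the square, and use (2.1). ■

**Proof of Lemma 4.1.** (a) The function $\psi$ is positively homogeneous of degree two and smooth away from the origin. It is therefore continuously differentiable, with $\nabla\psi(0)=0$. Its Hessian away from the origin is homogeneous of degree zero, and hence bounded. This gives a uniform Lipschitz bound for $\nabla\psi$ on every segment that avoids the origin, and by continuity on all segments.

(b) With $r=\sqrt{u^2+v^2}$ we have

$$\phi(u,v)\,(r+u+v)=-2uv. \tag{6.1}$$

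If $\phi=0$, then $uv=0$ and $u+v=r\ge0$, so $u,v\ge0$. Conversely, $u,v\ge0$ and $uv=0$ imply $\phi=0$. Thus the zeros of $\Psi$ are the solutions of (1.2).

For $r>0$,

$$\nabla\psi(u,v)=\phi(u,v)\,\big(u/r-1,\ v/r-1\big),$$

and both $u/r-1$ and $v/r-1$ lie in $[-2,0]$. Hence $p_iq_i\ge0$ and $q_i^2\le4\phi^2=8\psi$, and these bounds also hold at the origin. The factor $v/r-1$ vanishes only when $u=0<v$, where $\phi=0$. So $q_i(x)=0$ exactly when $\phi(x_i,F_i(x))=0$.

(c) By (6.1), $|uv|\le|\phi(u,v)|\,(|u|+|v|)$. Put $(u,v)=(x_i,F_i(x))$, sum over $i$, and apply the Cauchy–Schwarz inequality. ■
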